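# A Classification of Learning Systems Whose Interference Is Reversible

Claude

*Autonomous unpublished manuscript*

**Abstract**

Training a network at some inputs disturbs its output at others. We ask when this interference is *reversible*, so that returning the trained outputs to their old values undoes everything else as well. We answer the question locally in weight space, in the limit of small learning rates. On a finite input set with no three coplanar update directions, an algorithm is reversible exactly when it is the image of a look-up table. Every such algorithm is assembled from the delta rule, competitive instar rules, and a rule that stores cross-ratios. We then determine the analytic networks, with at least three independent weights, that gradient descent can train reversibly under some preconditioner. They form two families. The first consists of generalized linear models in which a mirror-descent potential may serve as one extra coefficient. The second consists of networks whose gradient direction is polynomial in a single scalar feature. The sigmoidal perceptron with one hidden layer belongs to neither family, however local it is made.

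## 1 Introduction

Weaver, Baird, and Polycarpou [1] measure interference by comparing the effects of one small weight update at two inputs. Their measure applies to any network and learning algorithm, and they prove that a sigmoidal multi-layer perceptron (MLP) can make its mean square arbitrarily small. One of their motivations is Global Network Collapse [2], in which noise keeps a network learning on a small part of its input space while the rest of the input/output (I/O) map decays.

The size of the interference does not decide whether this happens. A linearly parameterized network may be far from local, yet its weights remain a fixed function of the trained outputs, so it never drifts. What matters is whether interference cancels when the trained outputs return to their starting values. This paper asks which networks and algorithms have that property.

Sufficient conditions are known from the study of implicit bias. Mirror descent on a linear model reaches weights that depend only on the starting point and the fitted values [3]. Li, Wang, Lee, and Arora [4] proved an equivalence between mirror descent and parameterizations with commuting gradients, and Azulay et al. [5] also allow a rescaling of time. Csiszár [6] characterized Bregman projections under linear constraints by axioms that include a form of path independence. These results start from a model that is linear in given coordinates, or from given commuting coordinates. We assume neither. Lie brackets have also been used to find the conservation laws and invariant manifolds common to all training sets [7, 8], whereas reversibility is a condition on each training set separately.

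The closest mathematical result comes from web geometry. Damiano [9] studied families of curves in $\mathbb R^m$, any two of which span surfaces, assuming that any $m$ of their directions are independent. He found bundles of straight lines and one exceptional web. His assumption excludes the standard local networks, because basis functions of small support make a few neighboring inputs dependent. Theorem 1 needs only every *three* directions to be independent, and further families then appear. Theorem 2 specializes it to analytic systems and is essentially Damiano's case. Theorem 3 classifies the networks that admit a reversible gradient rule. Its second family consists of the Veronese webs of Gelfand and Zakharevich [10], and results related to our Lemma 2 appear in [11, 12]. The main contributions are Theorems 1 and 3.

Section 2 defines reversibility and relates it to collapse. Section 3 classifies reversible algorithms, and Section 4 treats gradient descent. Section 5 discusses the scope of the results.

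## 2 Definition of Reversibility

As in [1], a network has output $f(x,w)\in\mathbb R$, with input $x\in\mathcal X$ and weights $w$ in an open set $\mathcal W\subset\mathbb R^m$. It learns by $\Delta w=\alpha H(x,w,e)$, where $e$ is the output error. We consider algorithms in which the error sets only the size and sign of the step, so that $H=-eV_x(w)$ for a smooth vector field $V_x$. Back-propagation has $V_x=\nabla f_x$, where $f_x=f(x,\cdot)$.

Write $Vh=V\cdot\nabla h$, and assume $V_xf_x\ne0$. The interference of [1] is then

$$\mathcal I(x,x')=\frac{V_xf_{x'}}{V_xf_x}.\tag{1}$$

This measure is defined in the limit $\alpha\to0$, and we work in the same limit. A *run* on $S\subset\mathcal X$ is a path made of finitely many arcs of integral curves of the $V_x$, $x\in S$, each followed in either direction.

A finite set $S$ is *fittable* at $w$ if the matrix $[\mathcal I(x,x')]_{x,x'\in S}$ is nonsingular, so that its outputs can be adjusted independently. For a pair this means $\mathcal I(x,x')\mathcal I(x',x)\neq1$.

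**Definition 1** *A learning system is reversible if, whenever a pair of inputs is fittable at $w_0$, there is a neighborhood of $w_0$ in which every run on that pair that restores both outputs also restores the weights.*

Suppose the gradients $\nabla f_x$ span $\mathbb R^m$. Then the outputs at $m$ suitable inputs are local coordinates, so restoring the weights is the same as restoring the I/O map.

The following lemma shows that reversibility is equivalent to the Lie bracket condition

$$[V_x,V_{x'}]\in\operatorname{span}(V_x,V_{x'})\tag{2}$$

wherever the pair is fittable. It also shows what is at stake when the targets are noisy.

**Lemma 1** *(i) Let $S$ be fittable at $w_0$, and let (2) hold near $w_0$ for all pairs in $S$. There are a neighborhood $U$ of $w_0$ and a constant $C$ such that every run on $S$ in $U$, from $w$ to $w'$ and of any length, satisfies*
$$\|w'-w\|\le C\max_{x\in S}|f(x,w')-f(x,w)|.$$

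*(ii) Let (2) fail at $w_0$ for a pair that is fittable there. For each neighborhood $U$ of $w_0$ there is $\delta>0$ with the following property. For every $\epsilon>0$, some run on the pair starts at $w_0$, stays in $U$, keeps both outputs within $\epsilon$ of their initial values, restores them exactly, and ends at least $\delta$ from $w_0$.*

**Proof.** (i) By the Frobenius theorem, there are $m-|S|$ independent functions near $w_0$ that are constant on runs. Since $S$ is fittable, these functions and the $f_x$, $x\in S$, form local coordinates. The inverse coordinate map is locally Lipschitz.

(ii) Call the inputs $x_1,x_2$. Choose fields $Y_1,Y_2$ in the span of $V_{x_1},V_{x_2}$ with $Y_if_{x_j}=\delta_{ij}$. The field $Z=[Y_1,Y_2]$ annihilates both outputs, and $Z(w_0)\ne0$ because (2) fails. Take a short integral arc of $Z$ in $U$, from $w_0$ to a point at distance $2\delta$ where the pair is still fittable.

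By the commutator formula for flows, this arc is a uniform limit of concatenated arcs of $Y_1$ and $Y_2$. By the product formula for the flow of a sum, those arcs are uniform limits of runs. The inverse function theorem removes the final output errors with two more arcs, whose lengths tend to zero. $\diamond$

We assume from now on that the $V_x(w)$ span $\mathbb R^m$. If their span has a smaller constant dimension, (2) makes it integrable, and one can take an integral manifold as the weight space.

## 3 Classification of Reversible Learning Algorithms

Condition (2) is unaffected by a change of weight coordinates $w\mapsto\theta$, or by multiplying each $V_x$ by a nonvanishing function. We write $\dot\theta\propto v$ when $V_x$ is such a multiple of $v$ in the coordinates $\theta$.

**Example 1:** The *delta rule* [13] has $\dot\theta\propto\phi(x)$ for fixed vectors $\phi(x)$. Constant fields commute, so (2) holds. A look-up table is the case in which the $\phi(x)$ are distinct coordinate vectors. $\diamond$

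**Example 2:** The *instar rule* of competitive learning [14] moves a prototype along the line joining it to the presented pattern. We allow an input-dependent decay coefficient:

$$\dot\theta\propto v_x=\phi(x)-\gamma(x)\theta.\tag{3}$$

Here $[v_x,v_{x'}]=\gamma(x)v_{x'}-\gamma(x')v_x$, so (2) holds.

Put $p(x)=(\gamma(x),\phi(x))\in\mathbb R^{m+1}$. Then $v_x$ represents $p(x)$ modulo $(1,\theta)$, and training follows the lines through the projective point $p(x)$. A projective change of $\theta$ therefore preserves the form (3). If the $p(x)$ span only a hyperplane, sending that hyperplane to infinity gives a delta rule. $\diamond$

**Example 3:** Give each of $k$ inputs its own point on the real projective line, all points distinct. Let the weights be the $k-3$ cross-ratios that describe this configuration up to Möbius transformations. Training at $x$ moves only the point belonging to $x$. Moving two points sweeps out a surface tangent to both fields, so (2) holds. This *cross-ratio rule* is the exceptional web of [9]. $\diamond$

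Are there any other mechanisms? For finite $\mathcal X$, call $w_0$ *regular* if every subfamily of the $V_x$ has constant rank near $w_0$. Regular weights form a dense open set.

**Theorem 1** *(Reversible Algorithms) Let $\mathcal X$ be finite and $w_0$ regular. Suppose that at $w_0$ every pair is fittable and every three of the $V_x$ are independent. The following are equivalent near $w_0$.*

*(a) The system is reversible.*

*(b) The system is the image of a look-up table. That is, there is a submersion $\Phi$ from an open subset of $\mathbb R^{\mathcal X}$ onto a neighborhood of $w_0$ such that each $\partial\Phi/\partial t_x$ is a nonzero multiple of $V_x(\Phi(t))$.*

*(c) There are a partition of the inputs into classes $\mathcal X_0,\dots,\mathcal X_B,\mathcal Z_1,\dots,\mathcal Z_C$, blocks of coordinates $\theta_0,\dots,\theta_B,\zeta_1,\dots,\zeta_C$, and constant vectors $q_b$, such that training at $x$ acts as follows and leaves the other blocks fixed:*

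$$\begin{aligned}
x\in\mathcal X_0:&\quad \dot\theta_0\propto\phi(x),\\
x\in\mathcal X_b,\ b\ge1:&\quad(\dot\theta_0,\dot\theta_b)\propto\big(\gamma(x)q_b,\ \phi(x)-\gamma(x)\theta_b\big),\\
x\in\mathcal Z_l:&\quad \zeta_l\text{ follows the cross-ratio rule on }\mathcal Z_l.
\end{aligned}\tag{4}$$

*Any of the three kinds of class may be absent.*

The Appendix contains the proof.

Apart from cross-ratio classes, a reversible learner is thus a winner-take-all layer of prototypes coupled to one shared delta rule. Each input can move at most one prototype. No such architecture was assumed.

The hypothesis on triples holds for tile coding once inputs with identical codes are identified. Indeed, three dependent binary vectors with equally many ones would be collinear vertices of a cube. Some hypothesis of this kind is needed, since for $m=2$ every algorithm is reversible.

For a continuum of inputs we use the following assumption.

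**(A)** *The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal W\subset\mathbb R^m$ are open and connected, $m\geq3$, and $f$ and $V$ are real analytic in $(x,w)$. Some pair is fittable at some weight vector.*

**Theorem 2** *Under (A), the system is reversible if and only if, near every $w_0$, there are analytic coordinates in which (3) holds for all $x\in\mathcal X$. These coordinates are unique up to a projective transformation, and $p(x)$ can locally be chosen analytic in $x$.*

This is also proved in the Appendix. We say that vectors in $\mathbb R^m$ are in *general position* if any $m$ of them are independent. Under (A), the inputs whose direction at $w_0$ lies in a given hyperplane form a nowhere dense set. We can therefore choose any finite number of inputs with directions in general position.

## 4 Reversibility and Gradient Descent

Theorems 1 and 2 constrain the algorithm. When the algorithm is derived from the network, they constrain the network as well. A *gradient rule* has

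$$V_x=P(w)\nabla f_x,\tag{5}$$

where $P$ is analytic, symmetric, and positive definite. This includes back-propagation, natural gradient descent, and mirror descent. Put $\nu(s)=(1,s,\dots,s^{m-1})^T$ and $\nu(\infty)=(0,\dots,0,1)^T$.

**Theorem 3** *(Reversible Networks) Let $f$ be analytic, $\mathcal X$ open and connected, and $m\ge3$. Suppose that near $w_0$ the gradients $\nabla f_x$ are nonzero and span $\mathbb R^m$. Some gradient rule is reversible near $w_0$ if and only if at least one of the following holds near $w_0$.*

*(I) There are analytic coordinates $\eta(w)$ and an analytic function $R$ with positive definite Hessian such that*

$$f(x,w)=\psi_x\big(\phi(x)\cdot\eta-\gamma(x)R(\eta)\big),\tag{6}$$

*where each $\psi_x$ is a locally defined function of one variable.*

*(II) There are an invertible analytic matrix $A(w)$, a scalar $\mu(x,w)$, and a feature $s(x)\in\mathbb R\cup\{\infty\}$ such that*

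$$\nabla f_x(w)=\mu(x,w)A(w)\,\nu(s(x)).\tag{7}$$

*If (II) fails, the reversible gradient rules are exactly those for which, in the coordinates of some representation (6), $P^{-1}$ is a positive function times $\nabla^2R$.*

We need two lemmas. The set of directions $A\nu(s)$, for an invertible $A$, is called a *rational normal curve*. Any $m+2$ directions in general position lie on exactly one such curve [15].

After a choice of basis and scaling, these directions are $e_1,\dots,e_m$, $\mathbf 1=\sum e_i$, and a vector $u$ with distinct nonzero coordinates. The curve through them is $s\mapsto\big(\prod_{j\ne i}(s-1/u_j)\big)_i$. Hence a vector $v$ with no zero coordinate lies on it exactly when, for some $a$ and $b$,

$$1/v_i=a/u_i+b\qquad(i=1,\dots,m).\tag{8}$$

**Lemma 2** *Let $T:\mathbb R^m\to\Lambda^2\mathbb R^m$ be linear, and let $v\wedge Tv=0$ for $v=e_1,\dots,e_m,\mathbf 1,u$. Then either $Tv=\beta\wedge v$ for a fixed $\beta$ and all $v$, or every solution of $v\wedge Tv=0$ with no zero coordinate satisfies (8).*

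**Proof.** Each nonzero solution has $Tv=\beta^v\wedge v$ for some vector $\beta^v$. Subtracting the map $v\mapsto\beta^{\mathbf 1}\wedge v$, we may assume $T\mathbf 1=0$. Write $Te_i=\sum_{j\ne i}K_{ij}\,e_j\wedge e_i$. Then $T\mathbf 1=0$ gives $K_{ij}=K_{ji}$. If all $K_{ij}$ equal one number $K$, then $Tv=K\mathbf 1\wedge v$, which is the first alternative. Assume they are not all equal.

For a solution $v$ with no zero coordinate, put $\tau_i=1/v_i$. Comparing coefficients in $Tv=\beta^v\wedge v$ gives $K_{ij}(\tau_j-\tau_i)=\beta^v_j\tau_j-\beta^v_i\tau_i$. Summing around a triangle of indices yields

$$K_{ij}(\tau_j-\tau_i)+K_{jl}(\tau_l-\tau_j)+K_{li}(\tau_i-\tau_l)=0.\tag{9}$$

This linear system is solved by $\mathbf 1$ and by $(1/u_i)$. The latter has distinct entries, so if two coefficients of a triangle agree, all three agree. Some triangle, say $123$, therefore has three distinct coefficients.

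Given any solution $\tau$ of (9), subtract a combination of the two known solutions to make $\tau_1=\tau_2=0$. Triangle $123$ gives $\tau_3=0$. If some $\tau_l\ne0$, triangles $12l$ and $13l$ give $K_{1l}=K_{2l}=K_{3l}$. Then $K_{12}=K_{1l}=K_{13}$, a contradiction. The two known solutions thus span all solutions, which is (8). $\diamond$

**Lemma 3** *In Theorem 2, suppose the $p(x)$ span $\mathbb R^{m+1}$. Then there is no nonempty open set of $\theta$ at each point of which all the $v_x$ lie on a rational normal curve.*

**Proof.** Suppose there is one. Choose inputs $x_0,\dots,x_m,x',x''$ whose directions are in general position at one of its points, and such that any $m+1$ of their vectors $p$ are independent. This is possible because $p$ is locally analytic.

In the basis $p(x_0),\dots,p(x_m)$, let $p(x')$, $p(x'')$, and $(1,\theta)$ have coordinates $p'_i$, $p''_i$, and $h_i$. All of these are nonzero. The ratios $z_i=h_0/h_i$, $1\le i\le m$, are local coordinates for $\theta$.

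Modulo $(1,\theta)$, take $e_i=-p(x_i)/z_i$. Then $p(x_0)$ becomes $\mathbf 1$, while $p(x')$ and $p(x'')$ have coordinates

$$u_i=p'_0-p'_iz_i,\qquad v_i=p''_0-p''_iz_i.$$

Vary one $z_i$ and fix the others. The other $m-1\geq2$ equations in (8) determine $a$ and $b$. The $i$th equation is then an identity between rational functions of $z_i$, and comparing poles gives $p''_0/p''_i=p'_0/p'_i$. This holds for every $i$, so $p(x')$ and $p(x'')$ are proportional, a contradiction. $\diamond$

**Proof of Theorem 3.** *Sufficiency.* In case (I), use the coordinates $\eta$ and let $P^{-1}$ be any positive analytic function times $\nabla^2R$. For $\theta=\nabla R(\eta)$, the chain rule gives $\dot\theta\propto\phi(x)-\gamma(x)\theta$. This is (3).

In case (II), choose $m$ inputs $x_j$ with distinct $s(x_j)$, and write $\nu_j=\nu(s(x_j))$ and $\mu_j=\mu(x_j,w)$. Define

$$\theta=\sum_j\operatorname{sign}(\mu_j)f(x_j,w)\,\nu_j,\qquad M=\sum_j|\mu_j|\nu_j\nu_j^T,\qquad P=(AMA^T)^{-1}.$$

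The matrix $M$ is positive definite, and $\partial\theta/\partial w=MA^T$ is invertible. Since $MA^TP\nabla f_x=\mu\,\nu(s(x))$, this gradient rule is a delta rule.

*Necessity.* Every gradient rule satisfies (A), because a pair with independent gradients is fittable. Given a reversible one, take the coordinates of Theorem 2. If the $p(x)$ span only a hyperplane, arrange that $\gamma\equiv0$.

Let $g_{ij}$ be the components of the metric $P^{-1}$ in these coordinates, and put $\omega_i=\sum_jg_{ij}\,d\theta_j$. The symmetry of $g$ gives

$$\sum_id\theta_i\wedge\omega_i=0.\tag{10}$$

By (3) and (5), the form $\omega^x=\sum_i(\phi_i(x)-\gamma(x)\theta_i)\,\omega_i$ is a nonzero multiple of $df_x$. Hence $\omega^x\wedge d\omega^x=0$. By (10),

$$d\omega^x=\sum_i(\phi_i(x)-\gamma(x)\theta_i)\,d\omega_i.$$

At each point, identify $v\in\mathbb R^m$ with $\sum v_i\omega_i$ and define $Tv=\sum v_i\,d\omega_i$. We have shown that $v_x\wedge Tv_x=0$ for every input.

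Suppose first that at some point $T$ is not of the form $v\mapsto\beta\wedge v$. The same is then true on an open set. At each point of that set, Lemma 2 places $v_x$ on a rational normal curve for a dense set of inputs, and by continuity for all inputs. Lemma 3 now shows that the $p(x)$ span only a hyperplane. Thus $\gamma\equiv0$, and the fixed vectors $\phi(x)$ lie on a rational normal curve. Since $\nabla f_x=P^{-1}V_x$, we obtain (7).

Otherwise there is an analytic one-form $\beta$ with $d\omega_i=\beta\wedge\omega_i$ for all $i$. Differentiating gives $d\beta\wedge\omega_i=0$ for all $i$, and so $d\beta=0$ because $m\ge3$. Write $\beta=d\kappa$. The forms $e^{-\kappa}\omega_i$ are closed, so they are the differentials $d\eta_i$ of local coordinates.

By (10), the form $\sum\theta_i\,d\eta_i$ is closed. Call it $dR$. Then

$$\theta=\nabla R(\eta),\qquad g=e^{\kappa}\sum_{i,j}\frac{\partial^2R}{\partial\eta_i\partial\eta_j}\,d\eta_i\,d\eta_j,\qquad e^{-\kappa}\omega^x=d\big(\phi(x)\cdot\eta-\gamma(x)R\big).$$

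The second identity shows that $\nabla^2R$ is positive definite and identifies the rule. The third gives (6). $\diamond$

When $\gamma\equiv0$, family (I) is mirror descent on a generalized linear model, up to a rescaling of time. The next two examples show that the remaining possibilities occur.

**Example 4:** Take a Gaussian node with an adjustable center, $f=\exp(-\|x-w\|^2)$, where $n\ge3$ and $\mathcal W$ is disjoint from $\mathcal X$. It has the form (6) with $\eta=w$, $R=\|w\|^2/2$, $\phi(x)=x$, and $\gamma=1$. Plain back-propagation is therefore reversible.

Its vectors $p(x)=(1,x)$ span $\mathbb R^{n+1}$. By the uniqueness in Theorem 2, it is not a delta rule in any coordinates. Its gradients cannot be rescaled to commute, since a spanning family of commuting fields is constant in suitable coordinates. $\diamond$

**Example 5:** Take a softplus layer in which only the biases $\log w_i$ are adjustable:

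$$f(x,w)=\sum_{i=1}^ma_i\log(1+w_ie^x).$$

Here $m\ge3$, the $w_i>0$ are distinct, and the fixed amplitudes $a_i$ are nonzero and not all equal. With $s=e^{-x}$, the form $df_x$ is proportional to

$$\Omega_s=\sum_ia_i\prod_{j\ne i}(s+w_j)\,dw_i,$$

so the network is in family (II).

Suppose it were also in family (I). By Lemma 3, the closed forms $\chi_x=d(\phi(x)\cdot\eta-\gamma(x)R)$ would span a real vector space of dimension $m$, as the $\Omega_s$ do. Write $\Omega_{s(x)}=\rho_x(w)\chi_x$. For any $m+1$ inputs, each of the two families has a unique relation up to scale, with constant nonzero coefficients. The ratios $\rho_x/\rho_{x'}$ are therefore constant.

Every constant combination $\Omega$ of the $\Omega_s$ would then be a multiple of a closed form, and would satisfy $\Omega\wedge d\Omega=0$. But the coefficient of $s^{m-2}$ is $\Omega=\sum_ia_i\big(\sum_{j\ne i}w_j\big)dw_i$, for which

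$$\Omega\wedge d\Omega=-\Big(\sum a_iw_i\,dw_i\Big)\wedge\Big(\sum dw_i\Big)\wedge\Big(\sum a_i\,dw_i\Big)\not\equiv0.$$

Thus family (II) contains networks outside family (I) for every $m\geq3$. $\diamond$

Theorem 2 also gives a precise form of the trade-off between stability and plasticity. Under a reversible gradient rule, $\nabla f_x(w)$ is a scalar multiple of $Q(w)p(x)$ for some matrix $Q(w)$. Up to a common gain, the $m$ features $\partial f/\partial w_i$ stay in one fixed space of at most $m+1$ functions of $x$. In this sense a reversible network has room to learn at most one new feature. The network studied in [1],

$$f(x,w)=\sum_{i=1}^Na_i\,\sigma(b_i\cdot x-c_i),\qquad\sigma(t)=(1+e^{-t})^{-1},\tag{11}$$

exceeds this limit.

**Corollary 1** *Let $\mathcal X$ and $\mathcal W$ be open and connected. For every $N\geq1$ and every gradient rule for (11), the drift of Lemma 1(ii) occurs for almost every pair of inputs and almost every weight vector. It changes the I/O map by an amount that does not tend to zero with $\epsilon$.*

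**Proof.** The gradients are nonzero, and we first check that they span at almost every $w$. Let all $a_i$ and $b_{i1}$ be nonzero, with the numbers $c_i/b_{i1}$ distinct. A linear relation among the partial derivatives has the form

$$\sum_i\big[k_i\,\sigma(b_i\cdot x-c_i)+\ell_i(x)\,\sigma'(b_i\cdot x-c_i)\big]=0,$$

with $\ell_i$ affine. Continue it to complex $x_1$, with the other coordinates real and near zero. Different nodes have poles with different real parts. The infinitely many double poles of node $i$ force $\ell_i=0$, and its simple poles then force $k_i=0$.

Suppose the rule were reversible near such a weight vector. The ratio

$$\frac{\partial f/\partial a_1}{\partial f/\partial c_1}=-\frac{1+e^{b_1\cdot x-c_1}}{a_1}$$

would be a ratio of linear forms in $p(x)$. On a small ball of inputs, the field generated by the $m+1$ components of $p$ would contain $e^{b\cdot x}$ for an open set of $b$. This is impossible, because $m+2$ rationally independent vectors $b$ give algebraically independent exponentials.

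The analytic function $V_x\wedge V_{x'}\wedge[V_x,V_{x'}]$ is therefore not identically zero, and so is nonzero almost everywhere. Where it is nonzero, the pair is fittable and Lemma 1(ii) applies. The last claim follows because the gradients span. $\diamond$

The localization measure of [1] is continuous in the weights of (11). Corollary 1 therefore applies to networks that are as local as desired. On the other hand, freezing the update directions at $\nabla f_x(w_0)$ gives a delta rule with exactly the interference of back-propagation at $w_0$. No measure computed from the interference at a single weight vector can decide reversibility.

## 5 Conclusion

Localization describes how much one update disturbs other inputs, and reversibility describes whether those disturbances can accumulate while the trained outputs barely move. Requiring reversibility for pairs of inputs already forces an algorithm to be the image of a look-up table, with the explicit form (4). For analytic gradient learning it confines the network to the families (6) and (7). No preconditioner that depends analytically on the weights alone makes the sigmoidal MLP reversible.

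These results are local in weight space and concern the limit of small steps. The drift in Lemma 1 is produced by chosen perturbations, and we give no rate for random noise. Finite input sets with coplanar triples of directions are not classified. Neither are algorithms, such as recursive least squares, that can restore the I/O map without restoring an auxiliary state.

## Appendix: Proofs of Theorems 1 and 2

Neighborhoods are shrunk as needed. All the constructions are analytic when the fields are.

**Proof of Theorem 1.** By Lemma 1, (a) is equivalent to (2) for all pairs. Statement (b) implies (2), because $\Phi$ maps planes parallel to the $(t_x,t_{x'})$-plane to surfaces tangent to both fields.

Statement (c) also implies (2). Within a class, the computations of Examples 1–3 apply, since the terms in $q_b$ cancel. Fields from different classes commute after rescaling. It remains to derive (b) and (c) from (2).

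*Construction of the table.* We lift the fields to a space in which they are independent. This is an instance of the local integration of a transitive Lie algebroid [16], and we give the argument directly.

Let $k=|\mathcal X|$ and write $[V_x,V_y]=a_{xy}V_y-a_{yx}V_x$ for $x\neq y$. Introduce symbols $E_x$. On their combinations with smooth coefficients in $w$, define an antisymmetric bracket by

$$\begin{aligned}[E_x,E_y]&=a_{xy}E_y-a_{yx}E_x,\\ [gE_x,hE_y]&=gh[E_x,E_y]+g(V_xh)E_y-h(V_yg)E_x.\end{aligned}$$

The map $\pi:E_x\mapsto V_x$ preserves brackets. The Jacobi expression is therefore linear over functions in each argument, and it lies in $\ker\pi$. On $E_x,E_y,E_z$ it is a combination of these three symbols. Since $V_x,V_y,V_z$ are independent, it vanishes. Thus the Jacobi identity holds.

Choose $m$ inputs whose fields form a basis. Combinations of their symbols are closed under the bracket, and $\pi$ maps them bijectively to vector fields. Let $D_i$ be the combination that maps to $\partial/\partial w_i$. Then $[D_i,D_j]=0$.

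By the Jacobi identity, the operators $[D_i,\cdot]$ define a flat connection on the bundle $\ker\pi$, which has rank $k-m$. Its parallel sections form a real vector space of dimension $k-m$. By the Jacobi identity again, this space is a Lie algebra. Let $G$ be a Lie group with that algebra.

Let $U$ be a neighborhood of $w_0$. On $U\times G$, send $D_i$ to $\partial/\partial w_i$ and each parallel section to its left-invariant field. Extend linearly over functions of $w$. This map preserves brackets. The images $\tilde V_x$ of the $E_x$ form a frame, satisfy (2), and project to the $V_x$.

For each $x$, the fields $\tilde V_y$ with $y\ne x$ span an integrable distribution of codimension one. Let $t_x$ be a first integral with nonzero differential, vanishing at $(w_0,1)$. The $t_x$ are coordinates, and $\tilde V_x$ is a nonzero multiple of $\partial_x=\partial/\partial t_x$. The projection $\Phi:U\times G\to U$ proves (b).

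*Symmetries of the table.* Let $\mathfrak g$ be the Lie algebra of right-invariant fields on $G$. Its orbits are the fibers of $\Phi$. Its elements commute with every $\tilde V_x$, so each has the form

$$r=\sum_xr_x(t_x)\,\partial_x.\tag{12}$$

Their values at $t$ are exactly the linear relations among the vectors $\partial_x\Phi(t)$. For $Y\subset\mathcal X$, the relations among the inputs outside $Y$ are those with $r_y(t_y)=0$ for all $y\in Y$. Regularity therefore says that

$$\dim\{(r_y(t_y))_{y\in Y}:r\in\mathfrak g\}\quad\text{is independent of }t.\tag{13}$$

Let $\mathfrak g_x$ be the algebra of the components $r_x\partial_x$. By (13) with $Y=\{x\}$, it is either zero or contains a field that does not vanish at the origin. We use Lie's classification [17]: a finite-dimensional Lie algebra of vector fields on a line, containing a field that is nonzero at a point, is spanned in a suitable coordinate near that point by

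$$\{\partial\},\qquad\{\partial,\ t\partial\},\qquad\text{or}\qquad\{\partial,\ t\partial,\ t^2\partial\}.$$

Make this change in each $t_x$. Call $x$ *projective* in the third case, where $\mathfrak g_x\cong\mathfrak{sl}_2(\mathbb R)$.

*The cross-ratio classes.* Take a Levi decomposition $\mathfrak g=\mathfrak l+\mathfrak s$, with $\mathfrak l$ semisimple and $\mathfrak s$ the solvable radical. At a projective input, the image of $\mathfrak s$ is a solvable ideal of $\mathfrak{sl}_2$, hence zero. Exactly one simple ideal of $\mathfrak l$ acts there, and it acts isomorphically. At every other input $\mathfrak g_x$ is solvable, so $\mathfrak l$ acts trivially.

Thus $\mathfrak s$ and the simple ideals of $\mathfrak l$ act on disjoint sets of coordinates. Let $\mathcal Z_l$ be the set of inputs on which the $l$th simple ideal acts. Every automorphism of $\mathfrak{sl}_2(\mathbb R)$ is induced by a real Möbius transformation. The entries in $\mathcal Z_l$ can therefore be identified with points of one projective line, on which the ideal acts diagonally.

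These points are distinct. If two coincided at $t=0$, the dimension in (13) for that pair would be one there and two at nearby points. The invariants of the ideal are the cross-ratios $\zeta_l$, which gives the last line of (4).

*The remaining classes.* On the other inputs, elements of $\mathfrak s$ have the form

$$r=\sum_x\big(r_x(0)+\lambda_x(r)t_x\big)\partial_x,$$

where each $\lambda_x$ is a linear functional on $\mathfrak s$. Group these inputs into classes $\mathcal X_b$ according to their functional. Denote the distinct functionals by $\lambda_0=0,\lambda_1,\dots,\lambda_B$.

The constant fields in $\mathfrak s$ form an ideal $\mathfrak n$ containing $[\mathfrak s,\mathfrak s]$. Bracketing a constant field with $r$ multiplies its part in class $b$ by $\lambda_b(r)$. Choosing $r$ for which these numbers are distinct shows that $\mathfrak n=\bigoplus_b\mathfrak n_b$, with $\mathfrak n_b$ supported on $\mathcal X_b$.

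Pass to the variables $\xi_b\in\mathbb R^{\mathcal X_b}/\mathfrak n_b$. Training at $x\in\mathcal X_b$ translates $\xi_b$ along a fixed vector $p(x)$, which is nonzero because $V_x\ne0$. The elements of $\mathfrak s$ now commute, and they act by $\dot\xi_b=\bar r_b+\lambda_b(r)\xi_b$. Commutation gives

$$\lambda_b(r')\,\bar r_b=\lambda_b(r)\,\bar r'_b.$$

For $b\ge1$ we can therefore move the origin so that every $r$ acts by the dilation $\dot\xi_b=\lambda_b(r)\xi_b$.

For $Y=\mathcal X_b$ with $b\geq1$, the dimension in (13) is $\dim\mathfrak n_b$ when $\xi_b=0$, and is one larger otherwise. Hence $\xi_b\ne0$ at the base point. In suitable linear coordinates, write

$$\xi_b=e^{\ell_b}(1,\theta_b),\qquad p(x)=(\gamma(x),\phi(x)).$$

Training at $x\in\mathcal X_b$ becomes $(\dot\ell_b,\dot\theta_b)\propto(\gamma(x),\ \phi(x)-\gamma(x)\theta_b)$.

The algebra $\mathfrak s$ fixes each $\theta_b$ with $b\geq1$, and it acts on $(\xi_0,\ell_1,\dots,\ell_B)$ by a vector space of translations. Let $\theta_0$ be this vector modulo those translations, and let $q_b$ be the class of the unit vector in the coordinate $\ell_b$. The $\theta_b$ and $\zeta_l$ form a complete set of independent invariants of $\mathfrak g$, so they are coordinates on weight space. They satisfy (4). $\diamond$

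**Lemma 4** *Let $m\geq3$, and let $m+2$ fields in general position have the form (3) in two coordinate systems. Then the change of coordinates is locally projective.*

**Proof.** For the flat connection of either system, (3) gives $\nabla_{V_x}V_y\in\operatorname{span}(V_x,V_y)$, including when $x=y$. The difference of the two connections is thus a symmetric tensor $\Gamma$ with $\Gamma(V_x,V_y)\in\operatorname{span}(V_x,V_y)$.

At a point, normalize the directions to $e_1,\dots,e_m,\mathbf 1,u$. Subtract a tensor $\beta(v)v'+\beta(v')v$ so that $\Gamma(e_i,e_i)=0$. For $i\ne j$, write $\Gamma(e_i,e_j)=K_{ij}e_j+K_{ji}e_i$. The condition on $\Gamma(e_i,\mathbf 1)$ shows that $K_{ij}=K_i$ does not depend on $j$. Consequently

$$\Gamma(v,v)_j=2v_j\Big(\sum_iK_iv_i-K_jv_j\Big).$$

This is parallel to $v$ for $v=\mathbf 1$ and for $v=u$. Both $K_j$ and $K_ju_j$ are therefore independent of $j$, which forces $K_j=0$.

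The two connections thus have the same unparameterized geodesics. The change of coordinates carries line segments to line segments, so it is projective by the local fundamental theorem of projective geometry. $\diamond$

**Proof of Theorem 2.** Sufficiency is Example 2. Conversely, reversibility makes $V_x\wedge V_{x'}\wedge[V_x,V_{x'}]$ vanish on a nonempty open set of triples $(x,x',w)$, and hence identically.

Choose $k\ge m+4$ inputs in general position at $w_0$. They satisfy (2), and $w_0$ is regular for them, so the preceding proof gives (4). In general position, every dependent subfamily spans $\mathbb R^m$. A cross-ratio class is dependent. It would have exactly $m+3$ members and use all the coordinates, leaving none for the other inputs. So there is no such class.

If no prototype $\theta_b$, $b\geq1$, has positive dimension, then (4) is a delta rule. Otherwise let $\theta_1$ have dimension $d\ge1$. At most $m-d$ inputs lie outside $\mathcal X_1$, so at least $d+4$ lie inside. These span at most $d+1$ dimensions. They are dependent, so they span $\mathbb R^m$, and $d\ge m-1$.

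If $d=m$, we have (3). If $d=m-1$, then $\theta_0$ is a scalar and we may take $q_1=1$. In the coordinates $\xi=e^{\theta_0}(1,\theta_1)$, the inputs of $\mathcal X_1$ have constant directions, and any other input has direction $\xi$. This again has the form (3).

Fix such coordinates for $m+4$ inputs on a connected neighborhood $U$. A dense set of further inputs $x$ keeps the family in general position at $w_0$. Apply the same argument to the enlarged family and use Lemma 4. We find a unit vector $p(x)=(\gamma(x),\phi(x))$ such that

$$V_x\wedge\big(\phi(x)-\gamma(x)\theta\big)=0\tag{14}$$

near $w_0$, and by analyticity on all of $U$. Taking limits of unit vectors gives (14) for every input.

The second factor in (14) cannot vanish in $U$, because a continuous nonvanishing field cannot be radial about an interior point. This proves (3), and uniqueness is Lemma 4. Finally, the linear equations (14), as $\theta$ varies, determine $p(x)$ up to scale. Their coefficients are analytic in $x$, so $p$ has a locally analytic representative. $\diamond$
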